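# Paying in Proportion: Minimax Generalization Error for Weak Supervision over Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained embeddings let a label model learn source accuracies that vary from input to input. With $m$ sources, $n$ unlabeled points and Lipschitz accuracies on a $d$-dimensional embedding, the guarantee of Chen et al. (2022) bounds the excess cross-entropy by $O(mn^{-1/(d+1)})$. We determine the minimax excess, up to constants, for every $m$ and $n$ when accuracies, coverage and class balance lie in fixed ranges. For $m\le n^{1/(d+2)}$ it is $B^m\sqrt m\,n^{-2/(d+2)}$, with an explicit $B<1$. For larger $m$ it follows a different law, attained by thresholding. The main tool is a multiplicative bound: a label model fitted by convex optimization comes within a factor $1+O(mn^{-2/(d+2)})$ of the irreducible error whenever $mn^{-2/(d+2)}$ is small. This factor is also optimal. Our upper bounds are nonasymptotic and need neither known class balances nor smooth coverage.

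## 1 Introduction

Weak supervision predicts a label from the votes of noisy sources whose accuracies must be learned without ground truth. A source can be reliable on some inputs and poor on others. Liger [1] handles this by dividing an embedding space into cells and fitting a label model in each. Its main theorem bounds the cross-entropy by the irreducible error plus a bias and a variance.

That theorem leaves two questions open. The first concerns the sample size. The bias bound is linear in the cell diameter, which gives the rate $n^{-1/(d+1)}$, and there is no accompanying lower bound. The second concerns the number of sources. Both error terms grow linearly in $m$, while the irreducible error falls exponentially. To certify a loss within twice the irreducible error, the bound therefore needs exponentially many samples in $m$.

We answer both questions. In particular, order $m^{(d+2)/2}$ samples are necessary and sufficient for that factor of two. Our contributions are:

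- **A sharper bound for any partition (Theorem 1).** The bias becomes quadratic in the diameter, and the error terms multiply the irreducible error instead of adding to it.
- **The minimax error for all $m$ and $n$ (Theorem 2).** The upper and lower bounds agree in their exponential, polynomial and logarithmic factors. The lower bounds hold even if the training labels are revealed.
- **The limit of the faster rate (Proposition 3).** If the unknown class balance may reach $0$ or $1$, the optimal rate for fixed $m$ drops to $n^{-1/(d+2)}$.

## 2 Background

We fix notation (Section 2.1), then give the model and the bound that we improve (Section 2.2).

### 2.1 Problem Setup

An example consists of an input $x$, a label $y\in\{\pm1\}$ and votes $\lambda\in\{-1,0,1\}^m$, where $m\ge3$ and $0$ means abstention. A fixed embedding $f$ maps inputs into a metric space $(\mathcal Z,\rho)$. From $n$ i.i.d. pairs $(x_t,\lambda_t)$ we build a conditional distribution $\hat{\Pr}(y\mid\lambda,x)$. Its generalization error and the irreducible error are

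$$L=\mathbb E[-\log\hat{\Pr}(y\mid\lambda,x)],\qquad H=H(y\mid\lambda,x).$$

The expectation covers the training set and a fresh example.

Let $Q_1,\dots,Q_s$ be a partition of $\mathcal Z$ into cells of positive probability. We write $x\in Q$ for $f(x)\in Q$, and $h(x)$ for the diameter of the cell containing $x$.

### 2.2 Label Model

Let $W=\{i:\lambda_i\ne0\}$ be the set of voters. We treat the class balance as an extra source by setting $\lambda_0=1$ and $W^+=W\cup\{0\}$. The model is:

> Given $(x,W)$, the signs $\xi_i=\lambda_iy$, $i\in W^+$, are independent with means $a_i(x)$.

Thus $a_0(x)=\mathbb E[y\mid x]$, and $a_i(x)$ is the accuracy of source $i$. The graphical model of [1] is the special case in which sources also abstain independently given $x$. In that case we call $p_i(x)=\Pr(i\in W\mid x)$ the coverage.

**Assumption A.** There are $b>0$ and $a_{\max}<1$ such that, for all $x,x'$ and distinct $i,j\in[m]$,

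$$|a_0(x)|\le a_{\max},\qquad 0<a_i(x)\le a_{\max},\qquad a_i(x)a_j(x)\ge b,$$

$$|a_0(x)-a_0(x')|\le2K_y\,\rho(f(x),f(x')),\qquad |a_i(x)-a_i(x')|\le2K_\lambda\,\rho(f(x),f(x')).$$

The constants $K_y,K_\lambda$ are those of [1]. There the conditions on accuracy and agreement are imposed on cell averages. Once $K_\lambda\max_xh(x)\le\min(b,1-a_{\max})/8$, they imply our pointwise conditions on the sources with $b/2$ and $(1+a_{\max})/2$. We return to the condition on $a_0$ in Section 4.

**Inference.** Given estimates $\hat a_0,\dots,\hat a_m$ for the cell of $x$, we predict with the corresponding posterior,

$$\hat{\Pr}(y\mid\lambda,x)=\Big(1+\exp\Big(-2y\sum_{i\in W^+}\lambda_i\operatorname{artanh}\hat a_i\Big)\Big)^{-1}.\tag{1}$$

**The existing bound.** Theorem 1 of [1] assumes cells of equal size, known class balances on the cells, and $K_{\lambda,0}$-Lipschitz coverage. With $\alpha$ an average inverse coverage, it states

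$$L-H\le2(K_y+mK_\lambda+mK_{\lambda,0})\,\mathbb Eh(x)+O\Big(\frac{\alpha ms}{b^6(1-a_{\max}^2)\,n}\Big)+o(1/n).\tag{2}$$

We use (2) only as a benchmark. Its proof treats the signs $\xi_i$ as independent given the cell, whereas the model makes them independent given $x$. Our analysis accounts for the difference.

## 3 Estimation Algorithms

Both algorithms work on one cell $Q$ at a time and predict with (1). Clipping means projection onto an interval.

**Local convex estimation.** The first algorithm fits all pairwise agreements at once, using logarithmic accuracies so that the problem is convex. Write $k_t=|W_t|$, and let $\langle u\rangle_t$ be the average of $u_i$ over $i\in W_t$.

> **Algorithm 1.** Parameters: $b$, $a_{\max}$.
>
> 1. Let $T=\{t:x_t\in Q,\ k_t\ge3\}$.
> 2. Subject to $\beta_i\le\log a_{\max}$ and $\beta_i+\beta_j\ge\log b$ for $i\ne j$, find a minimizer $\hat\beta\in\mathbb R^m$ of
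> $$F(\beta)=\sum_{t\in T}\frac1{k_t-1}\sum_{\substack{i,j\in W_t\\ i<j}}\Big(e^{\beta_i+\beta_j}-\lambda_{ti}\lambda_{tj}(\beta_i+\beta_j)\Big).$$
> 3. Set $\hat a_i=e^{\hat\beta_i}$ for $i\in[m]$.
> 4. Let $\hat a_0$ be $\sum_{t\in T}\langle\lambda_t\rangle_t\big/\sum_{t\in T}\langle\hat a\rangle_t$, clipped to $[-a_{\max},a_{\max}]$. Use $\hat a_0=0$ if $T$ is empty.

The weight $1/(k_t-1)$ keeps both the curvature and the noise contributed by one vote bounded independently of $m$.

**Thresholding for many sources.** When $m$ is very large, the hardest distributions have almost all accuracies near the smallest permitted value $a_{\min}$. The second algorithm shrinks toward that value.

> **Algorithm 2.** Parameters: $a_{\min}$, $a_{\max}$, $p$, a count $N_*$ and a threshold $\gamma$.
>
> 1. Let $N$ be the number of training points in $Q$. If $N<N_*$, or some source votes on fewer than $pN/2$ of them, return the *default* $\hat a=(0,a_{\min},\dots,a_{\min})$.
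> 2. Let $\hat y_t$ be the majority vote, with ties set to $+1$. For $0\le i\le m$, let $\tilde a_i$ be the average of $\lambda_{ti}\hat y_t$ over the points of $Q$ with $i\in W_t^+$.
> 3. Let $\hat a_0$ be $\tilde a_0$ clipped to $[-a_{\max},a_{\max}]$. For $i\in[m]$, let $\hat a_i$ be $\tilde a_i-\gamma$ clipped to $[a_{\min},a_{\max}]$.

## 4 Theoretical Analysis

We first bound the error of Algorithm 1 on an arbitrary partition (Section 4.1). We then find the best error that any method can achieve (Section 4.2). All proofs are in Appendix A.

### 4.1 Generalization Error on Any Partition

Abstentions enter through two measures of overlap:

$$\kappa=\max_{j,\ 0\le i\le m}\frac1{\Pr(|W|\ge3\mid x\in Q_j,\ i\in W^+)},\qquad \alpha_3=\max_{j,\ 1\le i\le m}\frac1{\Pr(|W|\ge3,\ i\in W\mid x\in Q_j)}.$$

Conditioning events of probability zero are omitted from $\kappa$. Let $h=\max_xh(x)$ and $n'=n\min_j\Pr(Q_j)$, so that $n'=n/s$ for equal cells.

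**Theorem 1.** *Under Assumption A, Algorithm 1 satisfies the following for all $n\ge1$ and $m\ge3$.*

*(a) With an absolute constant $C$,*

$$L-H\le\frac{C\kappa}{1-a_{\max}^2}\bigg[\Big(K_y^2+\frac{mK_\lambda^2}{b^3}\Big)\mathbb E\,h(x)^2+\frac{ms}{b^3n}\bigg].$$

*(b) If the class balances are supplied and we set $\hat a_0=\mathbb E[y\mid x\in Q]$, then, even without the condition $|a_0|\le a_{\max}$,*

$$L-H\le2K_y\,\mathbb Eh(x)+\frac{C\kappa m}{b^2(1-a_{\max}^2)}\Big(K_\lambda^2\,\mathbb E\,h(x)^2+\frac sn\Big).$$

*(c) In the setting of (a), define*

$$\Gamma=K_y^2h^2+\frac{\alpha_3m}{b^3}\Big(K_\lambda^2h^2+\frac1{n'}\Big).$$

*There are $c,C>0$ depending only on $a_{\max}$ such that, whenever $\Gamma\le c$,*

$$L\le(1+C\,\Gamma)\,H.$$

The comparison with (2) is as follows.

- **Bias.** The diameter is squared, and $K_{\lambda,0}$ disappears. Coverage may be discontinuous, as it is for keyword rules.
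- **Variance.** The factor $b^{-6}$ becomes $b^{-2}$ with the side information used in [1], and $b^{-3}$ without it. There is no asymptotic remainder.
- **Overlap.** For independent abstentions with $p_i(x)\ge p$ and $mp\ge3$, we have $\kappa\le2$ and $\alpha_3\le2/p$, because $\Pr(\mathrm{Bin}(m,p)\ge3)\ge1/2$. Parts (a) and (b) then carry no inverse-coverage factor. If most points receive fewer than three votes, $\kappa$ can exceed $\alpha$.
- **Irreducible error.** In (c), bias and variance are both multiplied by $H$, which is exponentially small in $m$ in the setting of Section 4.2.

Part (c) rests on a stability property of the cross-entropy that is free of dimension. For $a,a'\in(-1,1)^k$, let $\xi$ have independent $\pm1$ coordinates with means $a_i$. Put $\theta=\operatorname{artanh}a$ and $\theta'=\operatorname{artanh}a'$ coordinatewise, and define

$$\ell(a,a')=\mathbb E\log\big(1+e^{-2\langle\theta',\xi\rangle}\big),\qquad \mathsf H(a)=\ell(a,a).$$

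**Lemma 1.** *For $a,a'\in[-a_{\max},a_{\max}]^k$, with constants depending only on $a_{\max}$,*

$$\mathsf H(a)\asymp\mathbb E\operatorname{sech}^2\langle\theta,\xi\rangle\asymp\frac{\prod_i\sqrt{1-a_i^2}}{1+\|\theta\|_2},\tag{3}$$

$$\ell(a,a')\le\mathsf H(a)\exp\big(C_1\|a-a'\|_2^2\big).\tag{4}$$

### 4.2 Minimax Generalization Error

Fix $d\ge1$, $K>0$, $0<a_{\min}<a_{\max}<1$ and $p,\nu\in(0,1]$. Let $\mathcal P_m$ be the class of models in which:

- $\mathcal Z=[0,1]^d$ with the supremum metric, and $f(x)$ has density at least $\nu$;
- sources abstain independently given $x$, with arbitrary measurable coverages $p_i(x)\ge p$;
- Assumption A holds with $K_y=K_\lambda=K$ and $b=a_{\min}^2$, and $a_i(x)\ge a_{\min}$ for $i\in[m]$.

Constants in this subsection depend on the six fixed parameters but not on $m$ or $n$. Set

$$\varepsilon=n^{-1/(d+2)},\qquad B=1-p+p\sqrt{1-a_{\min}^2},\qquad H_*=\frac{B^m}{\sqrt m}.$$

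**Theorem 2.** *Let $m\ge3$ and $n\ge1$, and let the infima below range over all estimators.*

*(a) The minimax excess error is*

$$\inf\sup_{\mathcal P_m}\,(L-H)\ \asymp\ \frac{B^m}{\sqrt m}\times\begin{cases}m\,n^{-2/(d+2)},&m\varepsilon\le1,\\[4pt] \min\Big\{1,\Big(\dfrac{\log(em\varepsilon)}n\Big)^{1/(d+2)}\Big\},&m\varepsilon>1.\end{cases}$$

*(b) There is $c>0$ such that*

$$\inf\sup_{\mathcal P_m}\frac{L-H}H\asymp m\,n^{-2/(d+2)}\qquad\text{whenever }m\varepsilon^2\le c.$$

*For all $m$ and $n$, the left side is at least $\frac12(e^{cm\varepsilon^2}-1)$.*

*The lower bounds remain valid if the estimator is given the training labels, the class balance and the coverages.*

On cubes of side $h$, bound (2) has order $m(h+1/(nh^d))$, which is at best $mn^{-1/(d+1)}$. Theorem 2 changes this picture in three ways.

- For fixed $m$, the exponent improves from $1/(d+1)$ to the optimal $2/(d+2)$.
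- The excess error decays exponentially in $m$. A ratio $L/H\to1$ is uniformly attainable if and only if $m=o(n^{2/(d+2)})$.
- The rate changes at $m=n^{1/(d+2)}$. Raising the accuracies by a total of $U$ reduces the entropy by a factor $e^{-\Theta(U)}$, so the hardest distributions have $U=O(1)$. When $m\varepsilon>1$, this budget cannot raise every source by $\varepsilon$. The difficulty then lies in finding the few sources that are better than the rest.

Theorem 2 keeps $\Pr(y=1\mid x)$ away from $0$ and $1$. When the class balance must be learned, the faster rate requires this.

**Proposition 3.** *Fix $m$ and remove the condition $|a_0|\le a_{\max}$ from $\mathcal P_m$. The minimax value of $L-H$ from unlabeled data is then of order $n^{-1/(d+2)}$, with constants that may also depend on $m$.*

## 5 Related Work

The model, the loss and the use of a partition come from Chen et al. [1], who build on the triplet method [2] and its cross-entropy analysis [3]. Embroid [4] later gave an additive cross-entropy bound of the same form, again linear in $m$ and with the factor $b^{-6}$. Mazzetto et al. [5] estimate accuracies that drift over time. We know of no earlier minimax result for the problem of [1].

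With constant accuracies, the model is the one-coin case of Dawid and Skene [6]. Berend and Kontorovich [7] and Kontorovich and Avital [8] bound the classification error of its optimal vote. Gao, Lu and Zhou [9] find the exact exponent of that error, which is the Chernoff quantity underlying $B$. Their plug-in analysis multiplies a Chernoff bound by the exponential of an $\ell_1$ parameter error. Inequality (4) concerns cross-entropy, compares with the optimal loss itself, and involves only the squared $\ell_2$ error. Bonald and Combes [10] give minimax bounds for estimating constant accuracies.

Several of our tools are borrowed. Algorithm 1 adapts the rank-one agreement fit of Ma et al. [11], along with the use of logarithmic coordinates and the signless Laplacian quadratic form. The proof of (3) follows the tilting method of Bahadur and Ranga Rao [12]. The exponent $2/(d+2)$ is the classical one for Lipschitz regression [13]. Thresholding and sparse priors under an $\ell_1$ budget go back to Donoho and Johnstone [14]; here the budget arises from the loss and is not assumed. The Gaussian linearization in Lemma 2 is as in [15].

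## 6 Conclusion

The cost of learning local source accuracies is proportional to the irreducible error. This leads to matching upper and lower bounds for every number of sources and every sample size. We have not determined the optimal dependence on $b$, $a_{\max}$ or the overlap, and our algorithms take the class parameters as inputs. Adapting to those parameters and allowing dependent votes are natural next steps.

## Appendix A: Proofs

Unmarked norms are Euclidean, and $\mathcal G$ denotes the design $(x_t,W_t)_{t\le n}$. Besides Hoeffding's inequality, we use three standard facts.

- **Chernoff bounds.** A sum of independent Bernoulli variables with total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and above $2\mu$ with probability at most $e^{-\mu/3}$.
- **Berry–Esseen [16].** For independent centered $X_i$ with total variance $\sigma^2>0$, the distribution function of $\sum X_i$ is within $\sigma^{-3}\sum\mathbb E|X_i|^3$ of that of $N(0,\sigma^2)$.
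- **Bounded differences [17].** If changing the $j$th of its independent arguments moves $g$ by at most $c_j$, then $\mathbb Ee^{g-\mathbb Eg}\le\exp(\sum c_j^2/8)$.

### A.1 Proofs for Section 4.1

In a fixed cell, let $N_i=|\{t\in T:i\in W_t^+\}|$, so that $N_0=|T|$. We derive Theorem 1 from Lemma 1 and from the estimation bound in Lemma 2 below.

**Proof of Theorem 1.** *(a)* Condition on the training set and the test pair $(x,W)$. The excess loss is the expected KL divergence between the true and fitted posteriors. By the chain rule, it is at most the divergence between the two laws of $(\xi_i)_{i\in W^+}$. These are product laws, and KL is at most $\chi^2$. Hence

$$L-H\le\mathbb E\sum_{i\in W^+}\frac{(\hat a_i-a_i(x))^2}{1-\hat a_i^2}.\tag{5}$$

Fix a cell $Q$ of diameter $h_Q$ and a point $x^*\in Q$, and put $a^*=a(x^*)$. Let $q_i=\Pr(x\in Q,\ i\in W^+,\ |W|\ge3)$. Then $N_i\sim\mathrm{Bin}(n,q_i)$ and $\Pr(x\in Q,\ i\in W^+)\le\kappa q_i$. The cell contributes to (5) at most

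$$\frac2{1-a_{\max}^2}\Big[\kappa\sum_{i=0}^mq_i\,\mathbb E(\hat a_i-a_i^*)^2+4\Pr(Q)\,h_Q^2(K_y^2+mK_\lambda^2)\Big].$$

Split according to whether $N_i\ge nq_i/2$. Since $4q_ie^{-nq_i/8}\le12/n$,

$$q_i\,\mathbb E(\hat a_i-a_i^*)^2\le\frac2n\,\mathbb E\big[N_i(\hat a_i-a_i^*)^2\big]+\frac{12}n.$$

Now apply Lemma 2, using $\mathbb EN_0\le n\Pr(Q)$ and $\mathbb EY\le8(m+1)$, and sum over cells.

*(b)* The terms with $i\ge1$ are handled in the same way using (7) alone. For $i=0$, we have $|a_0(x)-\hat a_0|\le2K_yh_Q$ on $Q$. Jensen's inequality also gives

$$\mathbb E\big[|a_0(x)-\hat a_0|\,\big|\,Q\big]\le\mathbb E\big[|y-\hat a_0|\,\big|\,Q\big]=1-\hat a_0^2.$$

So this term contributes at most $2K_yh_Q\Pr(Q)$ to (5). If $|\hat a_0|=1$, its KL divergence is zero.

*(c)* Let $L(x)$ and $H(x)$ be the two errors conditional on the test input. Given $(x,W)$ and the training set, the loss is $\ell(a_{W^+}(x),\hat a_{W^+})$. Applying (4) and averaging gives

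$$L(x)\le H(x)\,\mathbb E\exp\big(C_1\|\hat a-a(x)\|^2\big).\tag{6}$$

Let $Q$ be the cell of $x$ and let $\mu=n\Pr(Q)\ge n'$. Let $E$ be the event that $N_0\le2\mu$ and $N_i\ge\mu/(2\alpha_3)$ for all $i$. Then $\Pr(E^c)\le(m+1)e^{-n'/(8\alpha_3)}$.

On $E$, Lemma 2 with $x^*=x$ gives $C_1\|\hat a-a(x)\|^2\le C\Gamma(1+Y/m)$. For small $\Gamma$, the moment bound in that lemma shows that $E$ contributes at most $e^{C'\Gamma}$ to the expectation in (6).

On $E^c$, use $\|\hat a-a(x)\|^2\le4(m+1)$ and $n'/\alpha_3\ge m/\Gamma$. For small $\Gamma$ the contribution is at most

$$\exp\big(Cm-m/(8\Gamma)\big)\le e^{-1/(16\Gamma)}\le16\Gamma.$$

Thus $L(x)\le(1+C\Gamma)H(x)$ for every $x$. Integrate over $x$. ∎

**Proof of Lemma 1.** Put $\Theta=\operatorname{artanh}a_{\max}$, $S=\langle\theta,\xi\rangle$, $\sigma=\|\theta\|$ and $Z=\prod_i\sqrt{1-a_i^2}$. Let $\mathbb E_0$ and $\Pr_0$ refer to uniform signs. The law of $\xi$ has density $Ze^S$ with respect to $\Pr_0$. In particular, $\mathbb Eg(\xi)=Z\,\mathbb E_0[g(\xi)\cosh S]$ for even $g$.

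*Proof of (3).* By Berry–Esseen, when $\sigma>0$ the $\Pr_0$-probability that $S$ lies in a given interval is within $2\Theta/\sigma$ of its $N(0,\sigma^2)$ probability. So every unit interval has probability at most $C/(1+\sigma)$, which also holds trivially for $\sigma=0$. Summing over unit intervals gives

$$\sup_u\mathbb E_0e^{-|u+S|/2}\lesssim(1+\sigma)^{-1}.\tag{$*$}$$

If $\sigma\ge10\Theta$, the same comparison gives $\Pr_0(|S|\le10\Theta)\ge(4.8-2)\Theta/\sigma$. Otherwise Chebyshev's inequality gives $\Pr_0(|S|\le20\Theta)\ge3/4$. Therefore $\mathbb E_0g(S)\asymp(1+\sigma)^{-1}$ for each fixed positive continuous $g$ with $g(u)\lesssim e^{-|u|/2}$. Taking $g(u)=e^u\log(1+e^{-2u})$ and $g(u)=\operatorname{sech}u$ proves (3).

*Proof of (4).* Let $\delta=\theta'-\theta$ and $\Delta=\langle\delta,\xi\rangle$. Symmetry gives $\mathbb E\Delta=Z\,\mathbb E_0[\Delta\sinh S]=\mathbb E[\Delta\tanh S]$. Since $\log(1+e^{-2u})=\log(2\cosh u)-u$,

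$$\ell(a,a')-\mathsf H(a)=\mathbb E\big[\log\cosh(S+\Delta)-\log\cosh S-\Delta\tanh S\big].$$

Put $G(u)=u^2e^{2|u|}$. By Taylor's theorem and $\operatorname{sech}(S+u)\le e^{|u|}\operatorname{sech}S$, this is at most

$$\tfrac12\mathbb E[G(\Delta)\operatorname{sech}^2S]=\tfrac12Z\,\mathbb E_0[G(\Delta)\operatorname{sech}S].$$

Split the coordinates greedily into sets $I,J$ with $\big|\|\theta_I\|^2-\|\theta_J\|^2\big|\le\Theta^2$. Then $1+\|\theta_I\|$ and $1+\|\theta_J\|$ are both at least $c(1+\sigma)$. With $\Delta_I,\Delta_J$ the partial sums, $G(\Delta)\le G(2\Delta_I)+G(2\Delta_J)$. Condition on $\xi_I$ and apply $(*)$ to the sum over $J$:

$$\mathbb E_0[G(2\Delta_I)\operatorname{sech}S]\lesssim\frac{\mathbb E_0G(2\Delta_I)}{1+\sigma}\lesssim\frac{\|\delta\|^2e^{16\|\delta\|^2}}{1+\sigma}.$$

The last step is Cauchy–Schwarz with $\mathbb E_0\Delta_I^4\le3\|\delta\|^4$ and $\mathbb E_0e^{8|\Delta_I|}\le2e^{32\|\delta\|^2}$. The term with $\Delta_J$ is symmetric. By (3),

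$$\ell(a,a')/\mathsf H(a)\le1+C\|\delta\|^2e^{16\|\delta\|^2}\le e^{(C+16)\|\delta\|^2}.$$

Finally, $\|\delta\|\le\|a-a'\|/(1-a_{\max}^2)$. ∎

**Lemma 2.** *Let $x^*$ lie in a cell of diameter at most $h$, and put $a^*=a(x^*)$. There is a random variable $Y\ge0$, with $\mathbb E[e^{uY}\mid\mathcal G]\le e^{8u(m+1)}$ for $0\le u\le1/32$, such that Algorithm 1 satisfies*

$$R:=\sum_{i=1}^mN_i(\hat a_i-a_i^*)^2\le\frac C{b^2}\big(mK_\lambda^2h^2N_0+Y\big),\tag{7}$$

$$N_0(\hat a_0-a_0^*)^2\le CK_y^2h^2N_0+\frac C{b^3}\big(mK_\lambda^2h^2N_0+Y\big).\tag{8}$$

*Here $C$ is absolute, and (7) needs no condition on $a_0$.*

**Proof.** Assume $N_0>0$, since otherwise we may take $Y=0$.

*Curvature.* For any set of $k$ coordinates, $\sum_{i<j}(v_i+v_j)^2=(k-2)\sum v_i^2+(\sum v_i)^2$. On the feasible set $e^{\beta_i+\beta_j}\ge b$, so

$$v^\top\nabla^2F\,v\ge b\sum_{t\in T}\frac{k_t-2}{k_t-1}\sum_{i\in W_t}v_i^2\ge\frac b2\sum_{i=1}^mN_iv_i^2.$$

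The point $\beta^*=(\log a_i^*)_{i\in[m]}$ is feasible. Let $v=\hat\beta-\beta^*$ and $g=-\nabla F(\beta^*)$, that is,

$$g_i=\sum_{t\in T:\,i\in W_t}\frac1{k_t-1}\sum_{j\in W_t\setminus\{i\}}(\xi_{ti}\xi_{tj}-a_i^*a_j^*).$$

Optimality gives $\langle\nabla F(\hat\beta),v\rangle\le0$, and hence $\frac b2\sum N_iv_i^2\le\langle g,v\rangle$. Also $|\hat a_i-a_i^*|\le|v_i|$. By Cauchy–Schwarz,

$$R\le\frac4{b^2}\sum_{i\in[m]:\,N_i>0}\frac{g_i^2}{N_i}.$$

*Bias.* Since $\mathbb E[\xi_{ti}\xi_{tj}\mid\mathcal G]=a_i(x_t)a_j(x_t)$, we have $|\mathbb E[g_i\mid\mathcal G]|\le4K_\lambda hN_i$. Define $\zeta\in\mathbb R^m$ by $\zeta_i=(g_i-\mathbb E[g_i\mid\mathcal G])/\sqrt{N_i}$, with $\zeta_i=0$ if $N_i=0$. As $N_i\le N_0$, (7) holds for any $Y\ge\|\zeta\|^2$.

*Class balance.* We have $\mathbb E[\langle\lambda_t\rangle_t\mid\mathcal G]=a_0(x_t)\langle a(x_t)\rangle_t$. Let $\sqrt{N_0}\,\zeta_0$ be $\sum_{t\in T}\langle\lambda_t\rangle_t$ minus its conditional mean. Then

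$$\sum_t\langle\lambda_t\rangle_t-a_0^*\sum_t\langle\hat a\rangle_t=\sqrt{N_0}\,\zeta_0+\sum_ta_0(x_t)\langle a(x_t)-\hat a\rangle_t+\sum_t(a_0(x_t)-a_0^*)\langle\hat a\rangle_t.$$

Feasibility gives $(\hat a_i+\hat a_j)/2\ge\sqrt b$, so $\langle\hat a\rangle_t\ge\sqrt b$. By Cauchy–Schwarz, $\sum_t|\langle a^*-\hat a\rangle_t|\le\sqrt{N_0R}$. Clipping cannot increase the error, so

$$|\hat a_0-a_0^*|\le2K_yh+\frac1{\sqrt b}\Big(2K_\lambda h+\frac{|\zeta_0|+\sqrt R}{\sqrt{N_0}}\Big).$$

This proves (8) with $Y=\|\zeta\|^2+\zeta_0^2$.

*Noise.* Work conditionally on $\mathcal G$. For $z\in\mathbb R^m$, let $w_i=z_i/\sqrt{N_i}$, or $0$ if $N_i=0$. Flipping $\xi_{tj}$ changes $\langle z,\zeta\rangle$ by at most

$$c_{tj}=\frac2{k_t-1}\sum_{i\in W_t\setminus\{j\}}|w_i+w_j|.$$

By Jensen's inequality, $\sum_{j\in W_t}c_{tj}^2\le16\sum_{i\in W_t}w_i^2$, so $\sum_{t,j}c_{tj}^2\le16\|z\|^2$. Bounded differences gives $\mathbb Ee^{\langle z,\zeta\rangle}\le e^{2\|z\|^2}$. Averaging over $z\sim N(0,2uI)$ yields

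$$\mathbb Ee^{u\|\zeta\|^2}\le(1-8u)^{-m/2}\le e^{8um}\qquad(0\le u\le1/16).$$

By Hoeffding's lemma, the same argument in dimension one applies to $\zeta_0$. Cauchy–Schwarz combines the two bounds. ∎

### A.2 Proofs for Section 4.2

Let $U(x)=\sum_{i=1}^m(a_i(x)-a_{\min})$. We derive Theorem 2 from Lemmas 3 and 4, which follow it. When $m\varepsilon>1$, write

$$\Lambda=\log(em\varepsilon),\qquad \tau=(\Lambda/n)^{1/(d+2)}\ge\varepsilon.$$

**Proof of Theorem 2.**

*Lower bounds.* Lemma 4 with $r=1/2$ and $h=\varepsilon/2$ gives $\sup L/H\ge\frac12(1+e^{cm\varepsilon^2})$. This proves the lower bounds in (b). In general, that lemma gives

$$\sup(L-H)\gtrsim H_*\,mrh^2e^{-Cmrh}.$$

For $m\varepsilon\le1$, the same choice of $r$ and $h$ makes this of order $H_*m\varepsilon^2$.

For $m\varepsilon>1$, let $\psi=\min(1,\tau)\ge\varepsilon$, and take $r=1/(2m\psi)$ and $h=\psi/2$. This choice is allowed, because $r\le1/2$ and

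$$nh^{d+2}\le\Lambda/8\le\log(2m\varepsilon)\le\log(1/r).$$

Here $mrh=1/4$ and $mrh^2=\psi/8$, as required.

*Upper bounds from Algorithm 1.* Use cubes of side $1/\lceil1/\varepsilon\rceil$. Then $h\le\varepsilon$, $n'\gtrsim\varepsilon^{-2}$ and $\alpha_3\le p^{-3}$, so $\Gamma\lesssim m\varepsilon^2$. Theorem 1(c) proves the upper bound in (b). Since $H\lesssim H_*$ by Lemma 3, it also proves the first case of (a) when $m\varepsilon^2\le c$.

By Lemma 3, the default has loss $O(H_*)$. This covers the rest of the first case. It also covers the second case when $\tau$ exceeds a small constant $c_0$, which we choose last.

*Upper bound from Algorithm 2.* Let $m\varepsilon>1$ and $\tau\le c_0$. Use cubes of side $h=1/\lceil1/\tau\rceil$, and set $N_*=\nu nh^d/2$. Then

$$N_*\gtrsim\Lambda/\tau^2\ge\varepsilon^{-2}.$$

Choose a constant $A$ with $pN_*A^2\tau^2/4\ge\Lambda$, and set $\gamma=(2K+A)\tau$.

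Fix a test input $x$. Let $E$ be the event that its cell passes the check in step 1. Redefine $N_i$ as the number of all training points in that cell with $i\in W_t^+$. For small $c_0$ we have $pN_*/16\ge\Lambda$, so

$$\Pr(E^c)\le(m+1)e^{-pN_*/8}\lesssim\frac{me^{-\Lambda}}{N_*}\lesssim\varepsilon.$$

Thus $E^c$ contributes $O(H_*\varepsilon)$ to the excess loss.

On $E$, let $\eta_i$ be the average of $\xi_{ti}-a_i(x_t)$ over the $N_i$ points. Let $M$ count the points of the cell with $\hat y_t\ne y_t$. Then

$$|\tilde a_i-a_i(x)|\le\gamma+o_i,\qquad o_i=(|\eta_i|-A\tau)_++\frac{4M}{pN}.$$

For $i\ge1$, the value $\tilde a_i-\gamma$ lies in $[a_i(x)-2\gamma-o_i,\ a_i(x)+o_i]$. After clipping,

$$|\hat a_i-a_i(x)|\le\min\{a_i(x)-a_{\min},\,2\gamma\}+o_i.$$

The square of this minimum is at most $2\gamma(a_i(x)-a_{\min})$. Also $|\hat a_0-a_0(x)|\le\gamma+o_0$, and $(M/N)^2\le M/N$. Hence $C_1\|\hat a-a(x)\|^2\le(X_1+X_2+X_3)/3$, where

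$$X_1=C_2\tau(1+U(x)),\qquad X_2=C_2\sum_{i=0}^m(|\eta_i|-A\tau)_+^2,\qquad X_3=\frac{C_2mM}N,$$

and $C_2$ does not depend on $c_0$. By (4) and convexity, $E$ contributes at most $H(x)\sum_j\mathbb E[\mathbf 1_E(e^{X_j}-1)]$ to the excess loss. We bound the three terms.

1. By Lemma 3, $H(x)(e^{X_1}-1)\lesssim H_*e^{-cU(x)}X_1e^{X_1}$. This is $O(H_*\tau)$ once $C_2c_0\le c/2$.

2. The event $E$ is determined by $\mathcal G$, and the $\eta_i$ are independent given $\mathcal G$. On $E$, Hoeffding's inequality and the choice of $A$ give
$$\Pr\big((|\eta_i|-A\tau)_+^2>w\mid\mathcal G\big)\le2e^{-\Lambda}e^{-N_iw/2}\qquad(w\ge0).$$
For small $c_0$ we have $N_i\ge4C_2$. Integrating the tail, each factor of $\mathbb E[e^{X_2}\mid\mathcal G]$ is at most $1+8C_2e^{-\Lambda}/N_i$. Since $\sum_ie^{-\Lambda}/N_i\lesssim\varepsilon$, we get $\mathbb E[\mathbf 1_E(e^{X_2}-1)]\lesssim\varepsilon$.

3. Enlarge $E$ to $\{N\ge N_*\}$ and condition only on the training inputs. The majority votes then err independently. By Hoeffding's inequality, each errs with probability at most $e^{-2c'm}$, where $c'=p^2a_{\min}^2/4$. For small $c_0$ we have $C_2/N\le c'$, so the conditional mean of $e^{X_3}$ is at most
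$$\exp\big(Ne^{-2c'm}(e^{C_2m/N}-1)\big)\le\exp\big(C_2me^{-c'm}\big)\le1+C/m\le1+C\varepsilon.$$

Since $H(x)\lesssim H_*$ and $\varepsilon\le\tau$, the excess loss at every $x$ is $O(H_*\tau)$. ∎

**Lemma 3.** *In $\mathcal P_m$ we have $H(x)\lesssim H_*e^{-cU(x)}$. If every coverage equals $p$, then also $H(x)\gtrsim H_*e^{-CU(x)}$. The default predictor has loss $O(H_*)$ at every $x$.*

**Proof.** Put $B_i=1-p_i(x)+p_i(x)\sqrt{1-a_i(x)^2}$. By (3),

$$H(x)\asymp\mathbb E_W\frac{\prod_{i\in W}\sqrt{1-a_i(x)^2}}{1+\sqrt{|W|}}=\Big(\prod_{i=1}^mB_i\Big)\,\mathbb E\frac1{1+\sqrt{|\tilde W|}}.$$

Here $\tilde W$ includes each $i$ independently with probability $p_i(x)\sqrt{1-a_i(x)^2}/B_i\ge p\sqrt{1-a_{\max}^2}$. By a Chernoff bound, the last expectation has order $m^{-1/2}$.

Each $B_i$ decreases in $p_i$. The derivative of $u\mapsto\log(1-p+p\sqrt{1-u^2})$ on $[a_{\min},a_{\max}]$ lies between two negative constants. These facts give the first two claims.

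The default incurs the loss $\log(1+\exp(-2\operatorname{artanh}(a_{\min})\sum_{i\in W}\xi_i))$. This decreases in each $\xi_i$ and does not involve $\xi_0$. Its mean is therefore at most its mean when $a=(0,a_{\min},\dots,a_{\min})$. That mean is the irreducible error of a model in $\mathcal P_m$, so it is $O(H_*)$. ∎

**Lemma 4.** *Let $0<r\le1/2$ and $0<h\le1$ satisfy $nh^{d+2}\le\log(1/r)$. There is a prior on $\mathcal P_m$, with uniform inputs, $a_0=0$ and all coverages equal to $p$, under which every estimator with access to the training labels satisfies*

$$\mathbb EL\ge\tfrac12\big(1+(1+crh^2)^m\big)\,\mathbb EH,\qquad \mathbb EH\gtrsim H_*e^{-Cmrh}.$$

**Proof.** *The prior.* Identify $x$ with $f(x)$. Let $\varphi(u)=\prod_{l=1}^d(1-|u_l|)_+$, whose integer translates sum to one. Put $\delta=c_1h$ and

$$a_i(x)=a_{\min}+\delta\sum_{z\in\mathbb Z^d}\omega_{iz}\,\varphi(x/h-z),$$

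where the $\omega_{iz}$ are i.i.d. Bernoulli$(r)$. This multilinear interpolant lies in $[a_{\min},a_{\min}+\delta]$ and is $dc_1$-Lipschitz. So the model is in $\mathcal P_m$ for small $c_1$. Since $\mathbb EU(x)=mr\delta$, Lemma 3 and Jensen's inequality give the bound on $\mathbb EH$.

*Curvature of the entropy.* For $a\in(-1,1)^k$, let $\chi$ be a uniform sign independent of $\xi$. Then $\mathsf H(a)=H(\chi\mid\chi\xi)$. In particular, deleting a coordinate cannot decrease $\mathsf H$.

Let $J(u)$ be the entropy of a sign with mean $u$, so $J''(u)=-1/(1-u^2)$. Put $S_{-i}=\sum_{j\ne i}\theta_j\xi_j$ and $V=\mathbb E[\chi\mid\chi\xi_{-i}]=\tanh(\chi S_{-i})$. The chain rule gives $\mathsf H(a)=\mathsf H(a_{-i})+J(a_i)-\mathbb EJ(a_iV)$. Therefore

$$-\frac{\partial^2\mathsf H}{\partial a_i^2}=\mathbb E\frac{1-V^2}{(1-a_i^2)(1-a_i^2V^2)}\ge\frac{\mathbb E\operatorname{sech}^2S_{-i}}{1-a_i^2}.\tag{9}$$

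For $u\in[a_{\min},a_{\max}]^m$, let $\Phi(u)=\mathbb E_W\mathsf H((0,u)_{W^+})$ be the irreducible error at accuracies $u$. Source $i$ votes with probability $p$, independently of the others. By (9) and (3),

$$-\partial_i^2\Phi(u)\gtrsim\mathbb E_W\mathsf H\big((0,u)_{W^+\setminus\{i\}}\big)\ge\sup_{u_i}\Phi(u).\tag{10}$$

*Revealing one accuracy at a time.* Fix a test input $x$. Condition on $\mathcal G$ and the training labels, which are independent of $\omega$. Let $D_i$ be the observed signs $(\xi_{ti})_t$ of source $i$. The pairs $(\omega_i,D_i)$ are independent across sources. Put

$$A_i=a_i(x),\qquad \bar A_i=\mathbb E[A_i\mid D_i],\qquad v_i=\mathbb E(A_i-\bar A_i)^2.$$

Given the training data, the test signs are independent with means $\bar A_i$. Every predictor therefore has conditional expected loss at least $\Phi(\bar A)$.

Let $\Phi_i=\mathbb E\Phi(A_1,\dots,A_i,\bar A_{i+1},\dots,\bar A_m)$, and expand in the $i$th argument around $\bar A_i$. The linear term has mean zero, and the other arguments are independent of $(A_i,\bar A_i)$. So (10) gives $\Phi_{i-1}-\Phi_i\ge cv_i\Phi_i$. Iterating,

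$$\mathbb E\Phi(\bar A)\ge\mathbb E\Phi(A)\prod_{i=1}^m(1+cv_i).\tag{11}$$

*Posterior variance.* Choose $z$ with $\varphi(x/h-z)\ge2^{-d}$. By Markov's inequality, with probability at least $1/2$ the support of $\varphi(\cdot/h-z)$ contains at most $2n(2h)^d$ training inputs. Consider such a design.

Reveal every $\omega_{iz'}$ with $z'\ne z$, which can only reduce $v_i$. Let $P_0,P_1$ be the laws of $D_i$ when $\omega_{iz}=0,1$, and let $\mathcal L=dP_1/dP_0$. For small $c_1$,

$$\mathbb E_{P_1}\mathcal L=1+\chi^2(P_1\|P_0)\le\exp\Big(\frac{2n(2h)^d\delta^2}{1-a_{\max}^2}\Big)\le\frac1r.$$

By Bayes' rule and Jensen's inequality, the expected posterior variance of $\omega_{iz}$ is

$$r(1-r)\,\mathbb E_{P_1}\frac1{1-r+r\mathcal L}\ge\frac{r(1-r)}2\ge\frac r4.\tag{12}$$

Hence $v_i\ge4^{-d-1}r\delta^2$ for all $i$ on these designs. On all other designs, the product in (11) is at least one. The quantity $\mathbb E\Phi(A)=\mathbb EH(x)$ does not depend on the design. Averaging over the design and $x$ completes the proof. ∎

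**Proof of Proposition 3.** For the upper bound, run Algorithm 1 on cubes of side $1/\lceil1/\varepsilon\rceil$, clipping $\hat a_0$ to $[-1,1]$. The proofs of (8) and Theorem 1(a) still give $\mathbb E(\hat a_0-a_0(x))^2\lesssim\varepsilon^2$. Clip again to $[-1+\varepsilon,1-\varepsilon]$. This preserves the order of the squared error and ensures $1-\hat a_0^2\ge\varepsilon$. In (5), the term $i=0$ is then $O(\varepsilon)$ and the others are $O(\varepsilon^2)$.

For the lower bound, take uniform inputs, coverages $p$, and $a_i=a_{\min}$ for $i\ge1$. Put $h=\varepsilon/2$, $\delta=c_1h$ and

$$a_0(x)=1-\delta-\delta\sum_z\omega_z\,\varphi(x/h-z),$$

with $\omega_z$ i.i.d. Bernoulli$(1/2)$.

Given $\mathcal G$, each vote pattern on $W_t$ has probability at least $((1-a_{\min})/2)^m$. Changing $\omega_z$ moves that probability by at most $\delta$, and only if $x_t$ lies in the support of $\varphi(\cdot/h-z)$. Each such unlabeled point therefore has $\chi^2$-divergence $O(\delta^2)$. For small $c_1$, the argument leading to (12) shows that $a_0(x)$ has expected posterior variance at least $c\delta^2$.

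The law of a test example is linear in $a_0(x)$. So the Bayes excess loss is the Jensen gap of the irreducible error in this coordinate. By (9), its negative second derivative on $[1-2\delta,1-\delta]$ is at least $\operatorname{sech}^2(m\operatorname{artanh}a_{\min})/(4\delta)$. The gap is therefore at least a constant times $\delta^2/\delta\asymp\varepsilon$. ∎
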